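# Optimal Surrogates for Decentralized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperating agents that update their policies simultaneously can lower the team's return, even if each update would help on its own. Su and Lu (2022) prevent this with a lower bound on the joint improvement that splits into one penalized surrogate per agent. We determine the best penalty for such a bound. For $N$ agents it is the infimal convolution $D_N$ of the squared Hellinger distance and $N$ times the squared total variation. A constant multiple of $D_N$ suffices, and every valid state-wise penalty is at least a constant multiple of $D_N$ at every pair of distributions. The constants do not depend on $N$, the action sets or the discount factor. We also derive an explicit independent update that is instance-optimal: at every state where the local advantages stay a fixed fraction below the assumed advantage bound, its expected joint advantage is within a constant factor of that of any monotone local rule shared by the agents. The improvement bounds also hold under partial observability.

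## 1 Introduction

In fully decentralized multi-agent reinforcement learning, each agent improves its policy using only its own critic. Independent PPO (de Witt et al., 2020) is the standard example. Each critic evaluates a change on the premise that the teammates stay fixed, and this premise fails when all agents learn at once. A decentralized surrogate must therefore charge each agent enough to cover the interaction between the updates.

Decentralized policy optimization (DPO; Su and Lu, 2022) divides each agent's objective by the number $N$ of agents and charges both a KL divergence and its square root. This charge is so large that the exact maximizer of the surrogate is always the old policy. Work on potential games supplies second-order charges, based on either KL divergence or Euclidean distance. These two families are incomparable. To our knowledge, the smallest valid charge has not been identified, nor has the progress that a monotone independent update can make.

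We answer both questions up to constant factors, using

$$
D_N(p,q)=\min_m\big\{h^2(p,m)+N\,\mathrm{TV}(m,q)^2\big\},
$$

where $h$ is the Hellinger distance and $m$ ranges over distributions.

- **Theorem 1** bounds the joint improvement with the penalty $5D_N$. It has no factor $1/N$ and no square-root term. The penalty is at most a constant times either earlier type, and can be smaller than both by a factor of order $N$.
- **Theorem 2** shows that every valid state-wise penalty is at least $D_N/1350$, pointwise.
- **Theorem 3** shows that an explicit update is instance-optimal among monotone local rules, including rules that do not come from any surrogate.

## 2 Related Work

**Decentralized surrogates.** The closest work is DPO, which builds on Kakade and Langford (2002) and Schulman et al. (2015). Sun et al. (2023) and Su and Lu (2025) use penalties that are linear in total variation. Kuba et al. (2021) avoid the interaction by updating agents in sequence with a centralized critic. For one agent, Li et al. (2025) reduce the horizon exponent from $2$ to $3/2$ by applying Pinsker's inequality to trajectories. We borrow that idea in Theorem 1(b) and (c).

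**Potential games.** Ding et al. (2022) and Alatur et al. (2024) prove improvement inequalities with squared Euclidean penalties, whose coefficients grow with the numbers of agents and actions. Alatur et al. also obtain a KL penalty with coefficient of order $\sqrt N$. For static identical-interest games, Cen et al. (2022) obtain a symmetrized KL penalty with no dependence on $N$. These are sufficient conditions, without a pointwise converse.

**Multiplicative updates.** The Baum–Eagon inequality (1967) and expectation maximization give monotone simultaneous updates (Kumar and Zilberstein, 2010; Palaiopanos et al., 2017). Vaswani et al. (2022) give a related single-agent KL surrogate. Thus an $N$-free KL penalty is not new in itself, and our inequality (5) uses the same logarithmic argument. Our contributions are the smaller penalty and the two optimality theorems.

**Product measures.** Splitting independent summands into an $L^1$ part and an $L^2$ part is classical (Johnson and Schechtman, 1989). Avital et al. (2026) characterize total variation between product distributions up to constants. Lemma 2 is an estimate of this kind, which we prove directly in the form we need.

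## 3 Method

We first fix notation and recall the DPO bound. We then bound the interaction that local critics cannot see, derive the surrogates, and give the update.

### 3.1 Preliminaries

**Cooperative Markov game.** There are $N$ agents with finite action sets, a countable state space $S$, a bounded common reward $r$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A joint policy $\boldsymbol\pi$ is a product of policies $\pi^i(\cdot|s)$, and $J(\boldsymbol\pi)$ is its expected discounted return. Its occupancy $\rho_{\boldsymbol\pi}(s)=\sum_k\gamma^k\Pr(s_k=s)$ has total mass $H$.

Let $A_{\rm old}(s,\boldsymbol a)$ be the advantage function of $\boldsymbol\pi_{\rm old}$, and let $M>0$ satisfy $|A_{\rm old}|\le M$. The performance difference lemma (Kakade and Langford, 2002) states that

$$
\Delta J:=J(\boldsymbol\pi_{\rm new})-J(\boldsymbol\pi_{\rm old})=\sum_s\rho_{\rm new}(s)\bar A(s),
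\qquad \bar A(s)=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_{\rm new}}A_{\rm old}(s,\boldsymbol a). \tag{1}
$$

Agent $i$'s critic gives $A^i_{\rm old}(s,a_i)=\mathbb E_{a_{-i}\sim\pi^{-i}_{\rm old}}A_{\rm old}(s,a_i,a_{-i})$. Define

$$
\ell^i(s)=\mathbb E_{a_i\sim\pi^i_{\rm new}}A^i_{\rm old}(s,a_i),\qquad
\mathcal L^i=\sum_s\rho_{\rm old}(s)\,\ell^i(s).
$$

**Divergences.** Let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. We use these standard facts:

- $\mathrm{TV}^2\le h^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$ and $\mathrm{TV}^2\le\mathrm{KL}/2$.
- $h^2(p,p(1+Z))\le\mathbb E_pZ^2$ whenever $p(1+Z)$ is a distribution.
- Over products, $\mathrm{TV}$ and $h^2$ are subadditive, and $1-h^2/2$ is multiplicative.

For real $n>0$, define $D_n(p,q)=\min_m\{h^2(p,m)+n\,\mathrm{TV}(m,q)^2\}$. This function is continuous in $(p,q)$, and

$$
D_n\le\min\{h^2,\;n\,\mathrm{TV}^2\},\qquad D_{n'}\le\max\{1,n'/n\}\,D_n. \tag{2}
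$$

Write $D^i_n(s)=D_n(\pi^i_{\rm old}(\cdot|s),\pi^i_{\rm new}(\cdot|s))$ and $\mathrm{KL}_i=\sup_s\mathrm{KL}(\pi^i_{\rm old}(\cdot|s)\,\|\,\pi^i_{\rm new}(\cdot|s))$.

**The DPO bound.** Theorem 1 of Su and Lu (2022) is

$$
\Delta J\ge\sum_i\Big(\frac1N\mathcal L^i-2MH\sqrt{\mathrm{KL}_i}-4\gamma MH^2\,\mathrm{KL}_i\Big). \tag{3}
$$

Pinsker's inequality gives $|\mathcal L^i|\le\sqrt2\,MH\sqrt{\mathrm{KL}_i}$. So the $i$th summand is negative unless $\pi^i_{\rm new}=\pi^i_{\rm old}$, and (3) never certifies a strict improvement.

### 3.2 Interaction between Decentralized Critics

For product distributions $\boldsymbol p=\bigotimes_ip_i$ and $\boldsymbol q=\bigotimes_iq_i$, define the signed measure

$$
R(\boldsymbol p,\boldsymbol q)=\boldsymbol q-\boldsymbol p-\sum_i(q_i-p_i)\otimes p_{-i}.
$$

It is the part of the joint change that is left after subtracting the $N$ unilateral changes.

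**Lemma 1.** *If $n_i>0$ and $\sum_i1/n_i\le1$, then*

$$
\|R(\boldsymbol p,\boldsymbol q)\|_1\le5\sum_iD_{n_i}(p_i,q_i). \tag{4}
$$

*Also,*

$$
\|R(\boldsymbol p,\boldsymbol q)\|_1\le2\sum_i\mathrm{KL}(p_i\|q_i). \tag{5}
$$

*Proof.* Let $m_i$ attain $D_{n_i}(p_i,q_i)$. Put

$$
\boldsymbol m=\bigotimes_im_i,\qquad \sigma=\sum_ih^2(p_i,m_i),\qquad t_i=\mathrm{TV}(m_i,q_i),\qquad t=\sum_it_i.
$$

Expanding the definition gives

$$
R(\boldsymbol p,\boldsymbol q)=R(\boldsymbol p,\boldsymbol m)+R(\boldsymbol m,\boldsymbol q)+\sum_i(q_i-m_i)\otimes(m_{-i}-p_{-i}). \tag{6}
$$

For the first term, let $\phi=\sqrt{\boldsymbol m}-\sqrt{\boldsymbol p}$ and $\phi_i=(\sqrt{m_i}-\sqrt{p_i})\otimes\sqrt{p_{-i}}$. Pointwise,

$$
R(\boldsymbol p,\boldsymbol m)=2\sqrt{\boldsymbol p}\Big(\phi-\sum_i\phi_i\Big)+\phi^2-\sum_i\phi_i^2 .
$$

Set $x_i=h^2(p_i,m_i)/2\in[0,1]$. Then $\|\phi_i\|_2^2=2x_i$, and $\langle\phi_i,\phi_j\rangle=x_ix_j$ for $i\ne j$. Moreover,

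$$
\|\phi\|_2^2=2-2\prod_j(1-x_j),\qquad \langle\phi,\phi_i\rangle=x_i+x_i\prod_{j\ne i}(1-x_j).
$$

Therefore

$$
\Big\|\phi-\sum_i\phi_i\Big\|_2^2=2\Big[1-\prod_j(1-x_j)-\sum_ix_i\prod_{j\ne i}(1-x_j)\Big]+2\sum_{i<j}x_ix_j .
$$

The bracket is the probability that at least two events occur among independent events of probabilities $x_i$. It is at most $\sum_{i<j}x_ix_j$, so the whole expression is at most $\sigma^2/2$. By Cauchy–Schwarz and $\|\phi\|_2^2\le\sigma$, we get $\|R(\boldsymbol p,\boldsymbol m)\|_1\le(2+\sqrt2)\sigma$.

For the second term, telescoping gives

$$
R(\boldsymbol m,\boldsymbol q)=\sum_i(q_{<i}-m_{<i})\otimes(q_i-m_i)\otimes m_{>i},
$$

whose norm is at most $4\sum_{j<i}t_jt_i\le2t^2$.

The third term of (6) has norm at most $4t\sqrt\sigma\le\frac43\sigma+3t^2$. The total is at most $5(\sigma+t^2)$. Cauchy–Schwarz gives $t^2\le\sum_in_it_i^2$, which proves (4).

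For (5), first assume full supports and put $w_i=q_i/p_i$. Since $\prod_iw_i-1\ge\sum_i\log w_i$,

$$
R/\boldsymbol p\ge-\sum_i(w_i-1-\log w_i).
$$

Each summand is nonnegative and has mean $\mathrm{KL}(p_i\|q_i)$ under $\boldsymbol p$. As $R$ has total mass zero, $\|R\|_1$ is twice the mass of its negative part. This gives (5). In general, mix both $p_i$ and $q_i$ with the uniform distribution, using the same small weight. This does not increase KL, by joint convexity, and we let the weight tend to zero. ∎

Let $R_s$ be this measure for the old and new policies at state $s$. Since $A_{\rm old}(s,\cdot)$ has mean zero under the old policy,

$$
\Big|\bar A(s)-\sum_i\ell^i(s)\Big|=|\langle R_s,A_{\rm old}(s,\cdot)\rangle|\le M\|R_s\|_1 . \tag{7}
$$

### 3.3 Decentralized Surrogate

**Theorem 1.** *For any two joint policies, the following bounds hold.*

*(a) For positive weights with $\sum_i1/n_i(s)\le1$ at each state, such as $n_i(s)=N$,*

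$$
\Delta J\ge\sum_s\rho_{\rm new}(s)\sum_i\Big(\ell^i(s)-5M\,D^i_{n_i(s)}(s)\Big).
$$

*(b) In terms of the old occupancy,*

$$
\Big|\Delta J-\sum_i\mathcal L^i\Big|\le13\,MH^{3/2}\sum_i\sup_sD^i_{NH}(s).
$$

*(c) In terms of KL divergence,*

$$
\Big|\Delta J-\sum_i\mathcal L^i\Big|\le2MH\big(1+\sqrt{\gamma H}\big)\sum_i\mathrm{KL}_i .
$$

*Proof.* Part (a) follows from (1), (4) and (7).

Let $\mu_k$ and $\mu'_k$ be the laws of $s_k$ under the old and new policies. By (1) and (7),

$$
\Big|\Delta J-\sum_i\mathcal L^i\Big|\le MH\sup_s\|R_s\|_1+2\|\bar A\|_\infty\sum_k\gamma^k\,\mathrm{TV}(\mu_k,\mu_k'). \tag{8}
$$

We will use $\sum_k\gamma^kk=\gamma H^2$ and its Cauchy–Schwarz consequence $\sum_k\gamma^k\sqrt k\le\sqrt\gamma H^{3/2}$.

For (b), let $D=\sum_i\sup_sD^i_{NH}(s)$. By (4), the first term of (8) is at most $5MHD$. The minimizers in $D^i_{NH}(s)$ form an intermediate joint policy $\boldsymbol m$. With $\sigma(s)$ and $t(s)$ as in Lemma 1, we have $\sigma(s)+Ht(s)^2\le D$. Hence

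$$
|\bar A(s)|\le2M\big(\sqrt{\sigma(s)}+t(s)\big)\le2M\sqrt{(2-\gamma)D}.
$$

Compare the $k$-step trajectory laws of $\boldsymbol\pi_{\rm old}$ and $\boldsymbol m$. Summing out one step at a time shows that their affinity $1-h^2/2$ is at least $(1-D/2)_+^k\ge1-kD/2$. Their total variation is thus at most $\sqrt{kD}$. Stepwise coupling bounds the total variation between the trajectory laws of $\boldsymbol m$ and $\boldsymbol\pi_{\rm new}$ by $k\sqrt{D/H}$. Consequently,

$$
\sum_k\gamma^k\,\mathrm{TV}(\mu_k,\mu'_k)\le2\sqrt{\gamma D}\,H^{3/2}.
$$

Since $\gamma(2-\gamma)\le1$, the second term of (8) is at most $8MH^{3/2}D$. This proves (b).

For (c), let $K=\sum_i\mathrm{KL}_i$. Inequality (5), Pinsker's inequality and the KL chain rule give

$$
\|R_s\|_1\le2K,\qquad \|\bar A\|_\infty\le2M\sqrt{K/2},\qquad \mathrm{TV}(\mu_k,\mu'_k)\le\sqrt{kK/2}.
$$

Substitute these into (8). ∎

To use (a), an agent does not need to know $\rho_{\rm new}$. It only needs to make its own summand nonnegative at each state.

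Parts (b) and (c) use the same objectives $\mathcal L^i$ as (3). For $\gamma\ge1/2$, the coefficient in (c) is at most $4\gamma MH^2$. In that range, both the factor $1/N$ and the square-root term can simply be deleted from (3). The estimate of $|\mathcal L^i|$ in Section 3.1 shows that the resulting bound is at least as strong for every pair of policies.

**Partial observability.** Su and Lu assume in their analysis that agents observe the state. In a Dec-POMDP with finite state and observation sets, let $s$ instead be the full history. This is a countable Markov state, and it determines each local history $\tau_i$. Theorem 1 therefore applies to policies $\pi^i(\cdot|\tau_i)$, with $M$ bounding the history advantage. Averaging over the histories consistent with $\tau_i$ gives

$$
\mathcal L^i=\sum_{\tau_i}\rho_{\rm old}(\tau_i)\sum_{a_i}\pi^i_{\rm new}(a_i|\tau_i)\,\mathbb E_{\rm old}\big[A^i_{\rm old}(s,a_i)\mid\tau_i\big].
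$$

The conditional expectation is exactly the advantage of a local-history critic. So (b) and (c) yield fully decentralized monotone surrogates over any policy classes that contain the old policies.

### 3.4 Algorithm

We return to observed states. The weights in Theorem 1(a) can adapt to the game without communication. The functions $A^i_{\rm old}(s,\cdot)$ are the projections of $A_{\rm old}(s,\cdot)$ onto mutually orthogonal subspaces of $L^2(\boldsymbol\pi_{\rm old}(\cdot|s))$. By Bessel's inequality, their variances sum to at most $M^2$. Hence the weights in the following algorithm satisfy $\sum_i1/n_i\le1$.

> **Algorithm 1** (for each agent $i$ and state $s$)
>
> Let $p=\pi^i_{\rm old}(\cdot|s)$ and $u=A^i_{\rm old}(s,\cdot)$.
>
> 1. Set $v=\mathbb E_pu^2$, and define $n$ by $\dfrac1n=\dfrac12\Big(\dfrac1N+\dfrac v{M^2}\Big)$.
> 2. Set $p^+=p\,\big(1+u/(10M)\big)$.
> 3. Let $\pi^i_{\rm new}(\cdot|s)$ maximize $\langle u,q-p^+\rangle-5Mn\,\mathrm{TV}(p^+,q)^2$ over distributions $q$.

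Step 3 moves mass from the worst actions to a best action. After sorting $u$, it is a one-dimensional concave problem. Note that $1\le n\le2N$ and $p^+\ge0.9p$.

Let $\Gamma\ge0$ be the maximum in step 3, and define

$$
G=\frac v{20M}+\Gamma .
$$

We have $\langle u,p^+\rangle=v/(10M)$ and $h^2(p,p^+)\le v/(100M^2)$. Taking $m=p^+$ in $D_n$ shows that the agent's summand in Theorem 1(a) is at least $G$. Write $\bar A^\star$ for the expected joint advantage produced by Algorithm 1. By (4) and (7),

$$
\bar A^\star(s)\ge\sum_iG_i(s)\ge0. \tag{9}
$$

**Corollary 1.** *Let $S$ be finite, $r\in[0,1]$ and $M=H$. Put*

$$
\chi=\sum_s\sup_{\boldsymbol\pi}\rho_{\boldsymbol\pi}(s)/H\le|S|,\qquad
\mathrm{gap}_i(\boldsymbol\pi)=\max_{\tilde\pi^i}J(\tilde\pi^i,\pi^{-i})-J(\boldsymbol\pi).
$$

*From any initial policy, the iterates $\boldsymbol\pi_k$ of Algorithm 1 have nondecreasing values at every state, and*

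$$
\sum_{k\ge0}\sum_i\mathrm{gap}_i(\boldsymbol\pi_k)^2\le40\,\chi NH^4 .
$$

*In particular, every limit point is a Nash equilibrium.*

*Proof.* Let $g=\max u$, and let $e$ be the point mass at a maximizing action. In step 3, the choice $q=p^++\frac g{10Mn}(e-p)$ is feasible. It gives $\Gamma\ge g^2/(20Mn)\ge g^2/(40MN)$. Applying (1) from the initial state $s$ and using (9),

$$
V^{\boldsymbol\pi_{k+1}}(s)-V^{\boldsymbol\pi_k}(s)\ge\sum_i\frac{g_{i,k}(s)^2}{40HN}.
$$

Thus $\sum_{k,i}g_{i,k}(s)^2\le40NH^2$. Applying (1) to a best response and using Jensen's inequality,

$$
\mathrm{gap}_i(\boldsymbol\pi_k)^2\le H\sum_s\sup_{\boldsymbol\pi}\rho_{\boldsymbol\pi}(s)\,g_{i,k}(s)^2 .
$$

Sum over $i$ and $k$. The last claim follows because the gaps are continuous. ∎

So at most $40\chi NH^4/\varepsilon^2$ iterates fail to be $\varepsilon$-Nash. The Euclidean bound of Alatur et al. (2024) has the total number of individual actions in place of $N$. Their KL bound has $\sqrt N$, but requires isolated fixed points and involves a trajectory-dependent constant.

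## 4 Optimality

We first separate $D_N$ from the earlier penalties, and then prove the two converses. All the games we construct have one state and a reward of mean zero under the old policy. In such a game $A_{\rm old}=r$ and $\Delta J=H\,\mathbb E_{\rm new}r$, for every $\gamma$.

### 4.1 A Didactic Example

Let $N\ge2$, $\epsilon=N^{-3/2}$ and $\delta=N^{-2}$. Consider

$$
p=(\tfrac12,\tfrac12,0),\qquad q=(\tfrac12+\epsilon-\delta,\ \tfrac12-\epsilon,\ \delta).
$$

This update reweights two actions and starts to use a third. The KL divergence in either direction is at least $h^2(p,q)\ge N^{-2}$. Also $N\|p-q\|_2^2\ge N\,\mathrm{TV}(p,q)^2=N^{-2}$. In contrast, $m=(\frac12+\epsilon,\frac12-\epsilon,0)$ gives

$$
D_N(p,q)\le4\epsilon^2+N\delta^2=5N^{-3}.
$$

Even the smallest of the other penalties overcharges this update by a factor of order $N$.

### 4.2 The Least Penalty

The penalty $D_k$ is controlled by how well up to $k$ samples distinguish $p$ from $q$. Write $\tau_j=\mathrm{TV}(p^{\otimes j},q^{\otimes j})$.

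**Lemma 2.** *For every integer $k\ge1$, we have $D_k(p,q)\le225\max_{1\le j\le k}\tau_j^2/j$.*

*Proof.* By continuity, assume that $p$ has full support and $p\ne q$. Let $\delta^2$ be the maximum in the statement. If $\delta>1/4$, then $D_k\le2\le32\delta^2$. Otherwise set

$$
j=\min\{k,\lfloor1/(16\delta^2)\rfloor\}\ge1,\qquad t=4\delta/\sqrt j ,
$$

so that $\tau_j\le\delta\sqrt j\le1/4$. We claim that some distribution $m$ satisfies

$$
h(p,m)\le8\delta,\qquad\mathrm{TV}(m,q)\le t. \tag{10}
$$

If $\mathrm{TV}(p,q)\le t$, take $m=p$. Otherwise, the intermediate value theorem gives $\alpha\in(0,1)$ and $\beta>0$ with

$$
\sum\big((1-\alpha)p-q\big)_+=t=\sum\big(q-(1+\beta)p\big)_+ .
$$

Let $Z$ be $q/p-1$ clipped to $[-\alpha,\beta]$. Put $m=p(1+Z)$ and $w=\mathbb E_pZ^2$. Then $m$ is a distribution different from $p$, and

$$
\mathrm{TV}(m,q)=t,\qquad h^2(p,m)\le w,\qquad\mathbb E_pZ=0,\qquad\mathbb E_qZ=w+t(\alpha+\beta).
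$$

Run the walk with increments $Z(x_1),\dots,Z(x_j)$, freezing it once its absolute value exceeds $2\sqrt{jw}$. Its final value $F$ satisfies $|F|\le2\sqrt{jw}+\alpha+\beta$ and has mean zero under $p^{\otimes j}$.

By Kolmogorov's maximal inequality, each step is taken with probability at least $3/4$ under $p^{\otimes j}$. It is therefore taken with probability at least $1/2$ under $q^{\otimes j}$. Hence

$$
\frac j2\big(w+t(\alpha+\beta)\big)\le\mathbb E_{q^{\otimes j}}F\le2\|F\|_\infty\tau_j\le2\big(2\sqrt{jw}+\alpha+\beta\big)\delta\sqrt j .
$$

By the choice of $t$, the terms in $\alpha+\beta$ cancel. This leaves $\sqrt w\le8\delta$ and proves (10).

If $j=k$, then (10) gives $D_k\le80\delta^2$. If $j<k$, then $j\ge1/(32\delta^2)$, so $t\le23\delta^2$. In that case $h(p,q)\le8\delta+\sqrt{2t}\le15\delta$, and (2) finishes the proof. ∎

**Theorem 2.** *Fix $N\ge2$, $\gamma\in[0,1)$ and a finite action set. Let $\Psi_1,\dots,\Psi_N$ be any nonnegative functions of two distributions with $\Psi_i(p,p)=0$. Suppose that, in every one-state game with $|A_{\rm old}|\le1$, all updates satisfy*

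$$
\Delta J\ge\sum_i\Big(\mathcal L^i-H\,\Psi_i(\pi^i_{\rm old},\pi^i_{\rm new})\Big).
$$

*Then, for every $p$ and $q$,*

$$
\frac1N\sum_i\Psi_i(p,q)\ge\frac{D_N(p,q)}{1350}.
$$

*Proof.* Fix $1\le j\le N/2$. Choose an event $B$ with $q^{\otimes j}(B)-p^{\otimes j}(B)=\tau_j$, and let $g=\mathbf 1_B-p^{\otimes j}(B)$.

All agents start at $p$. The $2j$ agents with the smallest values of $\Psi_i(p,q)$ move to $q$, and the others stay. Split the moving agents into two groups of size $j$, with joint actions $x$ and $y$. Set $r=-g(x)g(y)$.

Then $|r|\le1$, every local advantage vanishes, and $\Delta J=-H\tau_j^2$. The hypothesis gives

$$
\tau_j^2\le\frac{2j}N\sum_i\Psi_i(p,q).
$$

By Lemma 2, the average penalty is at least $D_{\lfloor N/2\rfloor}/450$. Since $N\le3\lfloor N/2\rfloor$, inequality (2) completes the proof. ∎

Theorems 1(a) and 2 show that $D_N$ is the least common penalty, up to an absolute constant. All $\mathcal L^i$ vanish in the construction, so rescaling them as in (3) cannot lower the penalty. By (2), Theorem 1(b) is also pointwise optimal, up to a factor that depends only on $\gamma$.

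### 4.3 The Best Safe Update

A surrogate must hold for all updates, whereas an algorithm makes only particular ones. Theorem 2 therefore leaves open whether some monotone algorithm can make much more progress.

A *local rule* $U$ maps a distribution $p$ and an advantage vector $u$ to a new distribution $U(p,u)$. Every agent applies it at every state. The rule may depend on $N$, $M$ and $\gamma$, and need not be continuous. Examples include independent natural policy gradient and policy mirror descent with any mirror map.

Call $U$ *safe* if $\Delta J\ge0$ for every $N$-agent game and old policy with $|A_{\rm old}|\le M$. Algorithm 1 is safe by (1) and (9). Write $\bar A^U$ for the expected joint advantage produced by $U$.

**Theorem 3.** *For each $\kappa\in(0,1)$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Let $N\ge2$, let $U$ be safe, and take any game and old policy with $|A_{\rm old}|\le M$. At every state where $\max_i\|A^i_{\rm old}(s,\cdot)\|_\infty\le(1-\kappa)M$,*

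$$
\bar A^U(s)\le C_\kappa\,\bar A^\star(s).
$$

*Proof.* Rescale so that $M=1$. Fix one agent's input $(p,u)$, with $v,n,p^+,\Gamma,G$ as in Section 3.4. Put $q=U(p,u)$, $\ell=\langle u,q\rangle$ and $D=D_n(p,q)$. It suffices to prove

$$
\ell+5D\le C_\kappa G. \tag{11}
$$

Indeed, summed over agents, the left side is at least $\bar A^U(s)$ by (4) and (7). The right side is then at most $C_\kappa\bar A^\star(s)$ by (9).

Let $c=\kappa^3/200$ and $K=\lfloor\min\{N/2,c/v\}\rfloor$, where $c/0=\infty$. If $K=0$, then $G\ge c/20$ and $\ell+5D\le11$, so (11) holds. Assume $K\ge1$. Then

$$
n\le2\min\{N,1/v\}\le4K/c. \tag{12}
$$

*Step 1: a bounded reward that gives many agents the input $(p,u)$.* Fix $1\le j\le K$. On actions $x_1,\dots,x_{2j}$, define $W_0=0$ and

$$
E_l=\{|W_{l-1}|\le\kappa/4\},\qquad W_l=W_{l-1}+\frac{u(x_l)\mathbf 1_{E_l}}{\Pr_p(E_l)},
$$

where $\Pr_p$ refers to independent actions with law $p$.

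We show by induction that $\Pr_p(E_l)\ge1-\kappa/4$. If this holds before step $l$, orthogonality of the increments gives $\mathbb E_pW_{l-1}^2\le\frac83jv\le\frac83c$. Chebyshev's inequality then gives $\Pr_p(E_l^c)\le128c/(3\kappa^2)\le\kappa/4$.

Each increment has absolute value at most $(1-\kappa)/(1-\kappa/4)\le1-3\kappa/4$. So $F=W_{2j}$ satisfies $|F|\le1-\kappa/2$ everywhere.

Now fix $x_l$ and integrate the other coordinates against $p$. The $l$th increment gives $u(x_l)$, and every other increment gives zero. Thus the reward $F$ has mean zero and gives each of the $2j$ agents the local advantage $u$. The remaining agents do not affect the reward.

Under $U$, all $2j$ agents move to $q$. Their expected reward is

$$
\mathbb E_qF=b\,\ell,\qquad b=\sum_l\frac{\Pr_q(E_l)}{\Pr_p(E_l)}\in\Big[1,\frac{8j}3\Big]. \tag{13}
$$

*Step 2: safety forces $D\le C_1\ell$.* Split the coordinates into two blocks $x,y$ of size $j$. Take $B$ and $g$ as in Theorem 2. The reward $F-\frac\kappa2g(x)g(y)$ is bounded by $1$ in absolute value, and has the same mean and local advantages as $F$.

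Safety gives $\mathbb E_qF\ge\kappa\tau_j^2/2$. By (13), $\ell\ge0$ and $\tau_j^2/j\le6\ell/\kappa$. This holds for all $j\le K$. Lemma 2, (2) and (12) therefore give

$$
D\le C_1\ell,\qquad C_1=\frac{5400}{c\kappa}. \tag{14}
$$

*Step 3: safety forces $nD\le C_2$.* Take $j=K$ and $\epsilon=\kappa/20$. Suppose that $1-\tau_K\le\epsilon$. Then $\Pr_p(B)\le\epsilon$ and $\Pr_q(B^c)\le\epsilon$. Define

$$
\psi=(F+\tfrac12)\mathbf 1_{B\times B},\qquad e=\mathbb E_x\psi+\mathbb E_y\psi-\mathbb E_{x,y}\psi,\qquad r=F-\psi+e,
$$

where each expectation integrates the indicated blocks against $p^{\otimes K}$.

The function $\psi-e$ integrates to zero over either block. So $r$ has the same mean and local advantages as $F$. Next, $|e|\le5\epsilon$, and $F-\psi$ equals $-1/2$ on $B\times B$ and $F$ elsewhere. Hence $|r|\le1$, but

$$
\mathbb E_qr\le-\tfrac12+\tfrac32\cdot2\epsilon+5\epsilon<0 .
$$

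This contradicts safety. It follows that

$$
\epsilon<1-\tau_K\le\big(1-h^2(p,q)/2\big)^K\le \exp\big(-Kh^2(p,q)/2\big).
$$

Together with (2) and (12), this gives

$$
nD\le C_2,\qquad C_2=\frac8c\log\frac{20}\kappa. \tag{15}
$$

*Step 4: Algorithm 1 gains a constant fraction of $\ell$.* Let $m$ attain $D_n(p,q)$. Write $\sigma=h^2(p,m)$ and $t=\mathrm{TV}(m,q)$, so that $D=\sigma+nt^2$.

We have $m\le\max\{p,q\}$ coordinatewise. Otherwise, move a little mass from a violating coordinate to one where $m<p$. This strictly lowers $h^2(p,m)$ and does not raise $\mathrm{TV}(m,q)$, contradicting minimality.

Decompose $q-p=z+d$, where

$$
z=2\sqrt{pm}-(2-\sigma)p,\qquad d=(q-m)+(\sqrt m-\sqrt p)^2-\sigma p .
$$

Since $\langle u,p\rangle=0$, Cauchy–Schwarz gives $\langle u,z\rangle\le2\sqrt{v\sigma}$.

The vector $d$ sums to zero and satisfies $\|d\|_1\le2(t+\sigma)$. Using $2\sqrt{pm}\le p+m\le2p+q$ and $\sigma\le2$, we also have

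$$
d=q-2\sqrt{pm}+(1-\sigma)p\ge-3p .
$$

Thus $p^++\lambda d$ is feasible in step 3 of Algorithm 1 whenever $0<\lambda\le1/4$. Consequently,

$$
\Gamma\ge\lambda\langle u,d\rangle-5n\lambda^2(t+\sigma)^2\ge\lambda\langle u,d\rangle-10\lambda^2D(1+nD).
$$

Choose $\lambda=1/(40C_1(1+C_2))$. By (14) and (15),

$$
\ell=\langle u,z\rangle+\langle u,d\rangle\le2\sqrt{C_1v\ell}+\frac\Gamma\lambda+\frac\ell4\le4C_1v+\frac\Gamma\lambda+\frac\ell2 .
$$

Hence $\ell\le(160C_1+2/\lambda)G$. Since $\ell+5D\le(1+5C_1)\ell$, this proves (11). ∎

If the hypothesis holds at all states, then Theorem 3 compares the joint TRPO objectives $\sum_s\rho_{\rm old}(s)\bar A(s)$. In one-state games it compares the actual improvements in return.

The margin $\kappa$ cannot be removed. Consider the rule that jumps to an action $x$ with $p(x)>0$ and $u(x)=M$ if one exists, and otherwise stays put. It is safe, because such an action has joint advantage $M$ against every action profile in the teammates' old supports. Now take $M=1$ and a single relevant agent with $p=(\epsilon,1-\epsilon)$ and $u=(1,-\epsilon/(1-\epsilon))$. This rule gains $1$, while the gain of Algorithm 1 tends to $1/(20N)$ as $\epsilon\to0$.

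## 5 Conclusion

Up to an absolute constant, the least state-wise penalty for simultaneous independent updates is $D_N$. A multiplicative step followed by a transfer of mass to a best action attains a constant fraction of the joint advantage of any safe local rule.

The results assume exact critics. The constants are not optimized, and $C_\kappa$ is very large. Theorem 3 concerns a common rule that sees only the local policy and advantage, so it does not cover agents that take turns or know more about the game. The sharp constants, and the best safe update under partial observability, remain to be determined.
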